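# MINIMUM-TIME TRAJECTORY PLANNING OF MECHANICAL MANIPULATORS IS PSPACE-HARD WITHOUT OBSTACLES

Claude

*Autonomous unpublished manuscript*

**Abstract** A serial manipulator with rigid links, revolute joints and bounded torques has to move between two rest configurations in minimum time. There are no obstacles, joint limits or self-collision constraints. Gravity takes at most half of each torque limit, so a slow straight move is always feasible. It is proved that, when the number $m$ of joints is part of the input, approximating the minimum time within a factor of two is PSPACE-complete. Hardness holds for one periodic design of spatial arm, whose links have unit mass and of which some carry a point load of mass $\kappa$. For these arms the straight move is optimal within a factor $O(m^4\kappa^{1/2})$. For every fixed $0<\vartheta<1/4$, the factor $\kappa^{1/4-\vartheta}$ is PSPACE-hard to achieve, and NP-hard when $\kappa$ is polynomial in $m$. The NP-hardness carries over to planning with cubic splines whose knots are free. With $\kappa$ exponential in $m$, there are tasks for which every near-optimal spline of bounded degree has $2^{m^{\Omega(1)}}$ pieces.

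## 1. INTRODUCTION.

Minimum-time motion of a torque-limited manipulator has been studied since the work of Kahn and Roth [13]. What is known about it depends on how much of the motion is assigned in advance.

When the geometric path is assigned, the problem is well understood. Bobrow et al. [3] and Shin and McKay [19] solved it by locating the switching points of the path acceleration. Verscheure et al. [22] gave a convex formulation, and Consolini et al. [4] solved a discretized version in time linear in the numbers of grid points and joints.

Lin et al. [15] assigned only via points and optimized the timing of a cubic spline through them. Piazzi and Visioli [16] solved that problem globally by interval analysis. Guarino Lo Bianco and Piazzi [9] imposed the full dynamics and limits on the tool velocities. For rest-to-rest tasks they proved that a sufficiently slow spline is feasible if the torque limits exceed the gravity torques. They also observed that giving up the assigned path may yield faster motions, and they used a genetic algorithm to estimate the global minimum. This raises the question of whether the gain from a free path can be obtained efficiently and with a guarantee. For a fixed arm, approximation schemes were given by Heinzinger et al. [10] and by Donald and Xavier [7], but their cost is exponential in the number of joints. Fast torque-limited planners such as [21] do not guarantee global optimality.

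The classical hardness results in motion planning rest on geometric constraints. Reif [17] and Joseph and Plantinga [12] used obstacles, as does the hardness of kinodynamic planning [8]. Alt et al. [1] used the self-collisions of a chain. Hopcroft et al. [11] used planar linkages with closed loops and pinned joints. None of these constraints is present in the model of [9], where feasibility is trivial. To my knowledge, no hardness result was known for the free-path problem of a serial arm without them.

In this paper it is shown that inertia alone produces the same complexity. The results concern rest-to-rest motions of spatial revolute arms with $m$ joints, where $m$ is part of the input and gravity takes at most half of each torque limit.

- The minimum time can be approximated to any relative accuracy in polynomial space (Theorem 1).
- For one periodic design with load mass $\kappa$, approximation within $\kappa^{1/4-\vartheta}$ is PSPACE-hard. It is NP-hard for polynomially bounded $\kappa$, also over cubic splines with free knots (Theorem 2). On the same arms the slow spline of [9] achieves the factor $O(m^4\kappa^{1/2})$.
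- For exponentially large $\kappa$, near-optimal splines of bounded degree may need $2^{m^{\Omega(1)}}$ pieces (Theorem 3). This bound uses no complexity assumption.

The proof starts from the fact that a heavy load cannot move far in a short time, so that it acts as a pin. Realizing constraints by large masses is a classical idea in mechanics [2]. The difficulty is that the arm is a single chain, and only three rotational degrees of freedom pass through a pinned link. It is shown that an almost stretched elbow transmits these three variables while excluding a cylinder from their range, and that three variables suffice to carry a computation along the arm.

In §2 the problem is posed, and §3 gives the polynomial-space algorithm. In §4 quantified Boolean formulas are reduced to a connectivity problem, which is realized by an arm in §5. The hardness theorem is proved in §6, and §7 exhibits tasks that need very many spline pieces.

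**Notation.** The maximum norm of a vector is $|\cdot|$. The Euclidean norm and its operator norm are $\|\cdot\|$. The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$, with indices read modulo 3. The matrix of $u\mapsto x\times u$ is $[x]$. Constants denoted by $C$ may change from line to line.

## 2. TRAJECTORY PLANNING UNDER TORQUE AND VELOCITY CONSTRAINTS.

An arm with $m$ revolute joints is described in its reference configuration $p=0$. Each joint axis is given by a rational point and a rational unit vector. If $E_j(\theta)$ is the rotation by $\theta$ about the $j$-th axis, link $j$ is displaced by
$$G_j(p)=E_1(p_1)\cdots E_j(p_j).$$
Each link has a positive mass, a centre of mass and a positive definite central inertia tensor. These data, the tool point and the gravity vector are rational and written in binary. The joint torques and the linear and angular tool velocities are
$$\tau=M(p)\ddot p+\mathcal C(p,\dot p)+g(p),\qquad (v,\omega)=J(p)\dot p, \tag{1}$$
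where $\mathcal C$ is quadratic in $\dot p$. As in [9], the constraints are
$$|\tau_j|\le\hat\tau_j\quad(j=1,\dots,m),\qquad \|v\|\le\hat v,\qquad\|\omega\|\le\hat\omega. \tag{2}$$
The limits are positive rationals, and $\hat v,\hat\omega$ may be infinite. The feasibility condition of [9, Proposition 1] is assumed with a margin:
$$|g_j(p)|\le\hat\tau_j/2\qquad\text{for all } p\text{ and } j. \tag{3}$$

A task consists of two configurations $q^0,q^1$, whose entries are rational multiples of $2\pi$. A motion $p:[0,T]\to\mathbb R^m$ with Lipschitz derivative is *admissible* if it satisfies (2) almost everywhere, starts at rest at $q^0$, and ends at rest at $q^1$ modulo $2\pi$. The infimum of the admissible durations is $T^*$. Approximating $T^*$ within a factor $F$ means computing a number in $[T^*,FT^*]$.

Let $\lambda$ be the $C^2$ cubic spline on three equal pieces of $[0,1]$ that increases from 0 to 1, with zero first and second derivatives at both ends. The *straight move* is $q^0+\lambda(t/T)(q^1-q^0)$, where $q^1$ is represented so that $|q^1-q^0|\le\pi$. It is the spline of [9, Proposition 1] for two via points, and it is admissible for large $T$.

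**Property 1** *If a motion satisfies (2) with all limits multiplied by $1+\eta$, then it satisfies (2) after being slowed down by the factor $1+\eta$.*

Indeed, velocities are divided by $1+\eta$, and the torque becomes $g+(\tau-g)/(1+\eta)^2$. By (3), its $j$-th component has modulus at most $\hat\tau_j\big(\tfrac12+(\tfrac12+\eta)/(1+\eta)^2\big)\le\hat\tau_j$.

**Property 2** *Let $\mu>0$ be a lower bound for the principal central moments of inertia of the links. Along an admissible motion, the kinetic energy $K$ and the joint velocities satisfy*
$$K(t)\le 8\|\hat\tau\|^2t^2/\mu,\qquad \|\dot p(t)\|\le 8\|\hat\tau\|\,t/\mu. \tag{4}$$

Indeed, if $\omega_j$ is the angular velocity of link $j$, then $|\dot p_j|=\|\omega_j-\omega_{j-1}\|$. Hence $\|\dot p\|^2\le4\sum_j\|\omega_j\|^2\le8K/\mu$. It remains to integrate $\dot K=(\tau-g)\cdot\dot p\le2\|\hat\tau\|\sqrt{8K/\mu}$.

## 3. AN APPROXIMATION RESULT.

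Let $V\ge1$. Let $\Lambda\ge1$ be a Lipschitz constant of the normalized quantities $\tau_j/\hat\tau_j$, $v/\hat v$ and $\omega/\hat\omega$, regarded as functions of $(p,\dot p,\ddot p)$ on the set $|\dot p|,|\ddot p|\le6V$.

**Lemma 1** *Let $p$ be admissible, with duration $T$ and $|\dot p|,|\ddot p|\le V$, and extend it by constants. For $0<h\le1$ choose points with $|c_i-p(ih)|\le h^3$, taking $c_i=p(ih)$ when $ih\notin(0,T)$. The uniform cubic spline $S$ with B-spline control points $c_i$ performs the task with at most $T/h+3$ pieces and zero end accelerations. It exceeds the limits by at most a factor $1+C\Lambda Vh$, where $C$ is absolute.*

*Proof:* The spline is constant before $-h$ and after $(\lceil T/h\rceil+1)h$. Its velocity and acceleration are convex combinations of the first and second difference quotients of the $c_i$, which are bounded by $5V$.

A second difference quotient of $p$ is an average of $\ddot p$. Thus $\ddot S(t)$ is within $4h$ of an average of $\ddot p$ over $[t-2h,t+2h]$. On that interval $(p,\dot p)$ is within $CVh$ of $(S(t),\dot S(t))$, which gives the claim for the tool velocities. The torque is affine in the acceleration. Hence the normalized torque of $S$ is within $C\Lambda Vh$ of an average of normalized torques of $p$. □

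**Theorem 1** *Given an arm satisfying (3), a task and a rational $\eta\in(0,1)$ in binary, $T^*$ can be approximated within the factor $1+\eta$ in polynomial space.*

*Proof:* Assume $q^0\ne q^1$ modulo $2\pi$. The straight move and (4) place $T^*$ between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$, where poly is a polynomial in the input length. For a trial duration $T$ in this range, (4) and (1) provide bounds $V,\Lambda\le2^{\mathrm{poly}}$ valid for all admissible motions of duration at most $T$. Choose $h\ge2^{-\mathrm{poly}}$ with $3h\le\eta T$ and $C\Lambda Vh\le\eta$. Fix a grid of mesh between $2^{-\mathrm{poly}}$ and $h^3$ that contains $q^0$ and all representatives of $q^1$.

A nondeterministic procedure guesses, on this grid, the control points of a spline with at most $T/h+3$ pieces. It starts with three copies of $q^0$ and must end with three copies of a representative of $q^1$. It stores only a counter and four consecutive points. With tolerance $\eta$, it checks that the difference quotients are at most $5V$ and that the normalized quantities at the knots are at most $1+\eta$ in norm.

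If $T^*<T$, some run accepts by Lemma 1. Conversely, suppose a run accepts. On each piece the acceleration is a convex combination of its end values, while position and velocity vary by at most $CVh$. The limits are therefore exceeded by at most a factor $1+C\eta$ at all times, and Property 1 gives $T^*\le(1+C\eta)T$.

By Savitch's theorem [18], nondeterministic polynomial space equals PSPACE. Bisection on $T$, with $\eta$ reduced by a constant factor, completes the proof. □

## 4. A CONNECTIVITY PROBLEM ON A CHAIN OF GRAPHS.

Deciding the truth of a closed prenex quantified Boolean formula is PSPACE-complete [20]. It is NP-complete if all quantifiers are existential [5]. In this section the problem is converted into one on real variables, in which each constraint involves three consecutive variables.

### 4.1 WORD REWRITING.

Given an equivalence relation on pairs of letters, a *step* replaces two adjacent letters of a word by an equivalent pair. A *derivation* is a sequence of steps. The next lemma uses the standard simulation of Turing machines by symmetric rewriting [14, 23]. A proof is included because derivation lengths are needed.

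**Lemma 2** *There are a finite alphabet $\Sigma$, an equivalence relation on $\Sigma^2$, constants $c_1,c_2>0$, and a polynomial-time map from formulas $\psi$ to words $w^0,w^1$ of a common length $n$, with the following properties.*

*(i) There is a derivation from $w^0$ to $w^1$ if and only if $\psi$ is true.*

*(ii) If $\psi$ is true and existential, there is one with at most $n^{c_1}$ steps.*

*(iii) There are true formulas, with $n$ arbitrarily large, for which every derivation has at least $2^{n^{c_2}}$ steps.*

*Proof:* Consider a Turing machine on $n$ cells with two tracks, where $n$ is a sufficiently large polynomial in the length of $\psi$. The first track holds $\psi$ and marks the ends of the tape. The second is a work track. The states form three groups, and no transition returns to an earlier group.

1. In the guessing state the head moves freely and writes arbitrarily on the work track. At the left end it may start the verifier.
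2. The verifier is deterministic and never changes the first track. It interprets any content of the work track as values of the leading existential variables, and evaluates the rest of $\psi$ exhaustively. It halts if the result is false and otherwise starts cleaning.
3. The cleaning states erase the tape and reach one fixed configuration in $O(n)$ moves.

Let every transition move the head, and attach the state to the scanned symbol. A transition then replaces one pair of adjacent letters by another. Take the equivalence relation generated by these replacements, and let $w^0,w^1$ be the initial and final configurations. A step amounts to at most $|\Sigma|^2$ transitions, each taken forwards or backwards. This gives (ii) and the "if" part of (i).

Let $\psi$ be false. Among the configurations with the given first track, consider those in the guessing state and those in a verifier state from which cleaning is never reached. This set is closed under forward transitions. It is closed under backward transitions because the verifier is deterministic. It contains $w^0$ and not $w^1$, which proves (i).

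For (iii), take a tautology with $r$ universal variables, so that every run of the verifier takes at least $2^r$ moves. A derivation must pass through verifier configurations from a start of the verifier to the start of cleaning. Each transition on the way changes the remaining running time by one. Hence there are at least $2^r/|\Sigma|^2$ steps, while $n$ is polynomial in $r$. □

### 4.2 TWO GRAPHS IN SPACE.

Identify $\Sigma$ with $\{2,4,\dots,2|\Sigma|\}$ and number the equivalence classes $1,2,\dots$. Fix an integer $B$ larger than $2|\Sigma|$ and than the number of classes. Let $\mathcal G$ be the grid of points of $[0,B]^3$ having at least two integer coordinates. Define
$$\Gamma^{\rm o}=\{(z,s,z')\in\mathcal G:\ zz'=0,\ \text{and } s\in\Sigma\text{ or } z+z'\ge1\}\ \cup\ \{(0,0,0)\}.$$
The origin is an isolated point of $\Gamma^{\rm o}$.

For class $j$, let $\Gamma_j\subset\mathcal G$, in coordinates $(s,z,s')$, be the union of the following sets:

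- the lines of the level $z=j$ on which $s$ or $s'$ is an odd integer;
- for each pair $(s,s')$ in the class, the segments from $(s,0,s')$ to $(s,j,s')$ and from there to $(s+1,j,s')$.

Each $\Gamma_j$ is connected. The sets $\Gamma_j$ are pairwise disjoint, because the vertical segments cross the other levels at distinct points with $s,s'$ both even. Put
$$\Gamma^{\rm e}=\{(s,0,s')\in\mathcal G\}\cup\bigcup_j\Gamma_j .$$

Let $k=2n+3$, and name the coordinates of $y\in\mathbb R^{k+2}$ as
$$y=(z_{-1},s_0,z_0,s_1,z_1,\dots,s_{n+1},z_{n+1}).$$
Let $X$ be the set of $y$ such that, for $i=1,\dots,k$, the triple $(y_i,y_{i+1},y_{i+2})$ lies in $\Gamma^{\rm o}$ for odd $i$ and in $\Gamma^{\rm e}$ for even $i$. A word $w$ is represented by the point $y(w)\in X$ with $s_i=w_i$ for $1\le i\le n$ and all other coordinates zero.

Along a continuous path in $X$, an *excursion* of $z_i$ is a maximal interval on which $z_i>0$. It is *effective* if $z_i$ reaches 1.

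**Proposition 1** *A derivation from $w^0$ to $w^1$ with $L$ steps gives a path in $X$ from $y(w^0)$ to $y(w^1)$ made of at most $CL$ unit edges parallel to the axes. Conversely, every continuous path in $X$ between these points gives a derivation with one step for each effective excursion.*

*Proof:* To perform a step at positions $i,i+1$, move $(s_i,z_i,s_{i+1})$ through the appropriate $\Gamma_j$ and keep all other coordinates fixed. The two adjacent odd triples stay in $\Gamma^{\rm o}$, since $z_{i\pm1}=0$ and the letters move only when $z_i\ge1$. The two adjacent even triples stay in the level $z=0$ of $\Gamma^{\rm e}$.

For the converse, the first and last triples remain at the isolated point. Hence only $z_1,\dots,z_{n-1}$ have excursions. By uniform continuity, finitely many of these are effective.

The definition of $\Gamma^{\rm o}$ shows that excursions of $z_{i-1}$ and $z_i$ are disjoint. For $1\le i\le n$ it also shows that $s_i\in\Sigma$ outside their effective excursions, so $s_i$ is constant between them. During an excursion of $z_i$, the triple $(s_i,z_i,s_{i+1})$ stays in one $\Gamma_j$. The pairs $(s_i,s_{i+1})$ at its two ends are therefore equivalent. Performing these replacements in the order in which the effective excursions end gives the derivation. □

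## 5. REALIZATION BY A SERIAL ARM.

Put
$$x_i(y)=y_ie_i+y_{i+1}e_{i+1}+y_{i+2}e_{i+2}.$$
The conditions defining $X$ read $x_i(y)\in\Omega_i$, where $\Omega_i$ is a copy of $\Gamma^{\rm o}$ or $\Gamma^{\rm e}$ that depends only on $i$ modulo 6. The vector $x_i$ will be stored as a small rotation of a pinned link.

### 5.1 THE DESIGN.

**Lemma 3** *For each of the six sets $\Omega$ there is a finite family of pairs $(\ell,\rho)$, consisting of a line $\ell=c+\mathbb Re$ and a radius $\rho>0$, with the following properties.*

*(i) The data $c,\rho$ are rational, and $e$ belongs to a rational right-handed orthonormal frame $(a,b,e)$.*

*(ii) $\operatorname{dist}(\Omega,\ell)\ge3\rho$.*

*(iii) If $\|x\|\le4B$ and $\operatorname{dist}(x,\Omega)\ge1/8$, then $\operatorname{dist}(x,\ell)<\rho/2$ for some pair of the family.*

*Proof:* The set $\Omega$ is a finite union of segments and points. For $x\notin\Omega$, the lines through $x$ that meet $\Omega$ lie in finitely many planes. Rational rotations are dense, so some line through $x$ with a direction as in (i) misses $\Omega$. Choose a small rational $\rho$ and shift the line slightly to make $c$ rational. The resulting open cylinders of radii $\rho/2$ cover the compact set described in (iii). Take a finite subcover. □

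Fix these families. The design has two further rational constants: a large $D$, and a small $\varepsilon\le1/D$ chosen after $D$. Until the end of §5.3, constants in $O(\cdot)$ depend only on $B$ and the six families. In particular, $D$ and $\varepsilon$ will not depend on $n$.

Each pair $(\ell,\rho)$ gives a *module* of six joints. Set
$$\sigma=2D-1+\rho^2\varepsilon^2/2,\qquad d=\exp(\varepsilon[c])\,e .$$
In the reference configuration the axes are as follows.

| Joints of the module | Point on the axis | Direction |
|---|---|---|
| 1 and 6 | $-\sigma e$ | $a$ |
| 2 and 5 | $-\sigma e$ | $b$ |
| 3 and 4 | $(D-\sigma)e$ | $b$ |

The third link carries a point load at the reference point $(2D-\sigma)e$, and the *home* of this load is the point $d$. The sixth link carries a point load at the reference point $0$, and its home is $0$.

The arm $\mathcal A(n,\kappa)$ begins with three joints whose axes pass through $0$ with directions $e_1,e_2,e_3$. Blocks $1,\dots,k$ follow. Block $i$ consists of the modules of the family for $\Omega_i$, connected in series. Between blocks $i$ and $i+1$ there is one *junction joint*, with axis through $0$ and direction $e_i$.

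Apart from the loads, each link has unit mass centred at the reference point $0$ and identity inertia tensor. Every load has integer mass $\kappa\ge1$. All torque limits equal 1, and $\hat v,\hat\omega\in[1,\infty]$. The tool point is the reference point $0$ of the last link. Any gravity vector satisfying (3) is allowed, including zero. The design repeats every six blocks, and $m=\Theta(n)$.

The link preceding a module and the last link of a module are called *stations*. The reference point $0$ of every station coincides, in all configurations, either with the base origin or with a load whose home is $0$.

For a rotation $R$ define $x(R)$ by $\varepsilon[x(R)]=(R-R^T)/2$. Then $\|x(R)-x(R')\|\le\|R-R'\|/\varepsilon$. Since $R+R^T-2I=-(R-I)^T(R-I)$,
$$R=I+\varepsilon[x(R)]+O(\varepsilon^2)\qquad\text{if }\|R-I\|\le4B\varepsilon. \tag{5}$$

Write the six angles of a module as $(\alpha,\beta,\gamma,-\gamma',-\beta',-\alpha')$, and put $\xi=(\alpha,\beta,\gamma)$ and $\xi'=(\alpha',\beta',\gamma')$. Let $F(\xi)$ be the displacement produced by the first three joints. If $G$ and $G'$ are the displacements of the two stations, that of the third link is
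$$G\,F(\xi)=G'F(\xi'). \tag{6}$$
With $\varphi=\beta+\gamma/2$, the map $F(\xi)$ takes the load point $(2D-\sigma)e$ to
$$u(\xi)=-\sigma e+2D\cos\tfrac\gamma2\,\big(\sin\varphi\;a-\cos\varphi\sin\alpha\;b+\cos\varphi\cos\alpha\;e\big). \tag{7}$$

**Lemma 4** *Let $R$ be a rotation with $\|R-I\|\le4B\varepsilon$, let $\|u-R^Td\|\le2\varepsilon^3$, and put $r=\operatorname{dist}(x(R),\ell)$.*

*(a) If $u=u(\xi)$ with $|\xi|\le1/10$, then $r\ge3\rho/4$ and $|\xi|=O(\varepsilon/\sqrt D)$.*

*(b) If $r\ge2\rho$, then $u=u(\xi)$ has the solution*
$$\gamma=2\arccos\frac{\|u+\sigma e\|}{2D},\quad \beta=\arcsin\frac{a\cdot u}{\|u+\sigma e\|}-\frac\gamma2,\quad \alpha=-\arctan\frac{b\cdot u}{e\cdot u+\sigma}. \tag{8}$$
*It satisfies $|\xi|=O(\varepsilon/\sqrt D)$ and is smooth near the compact set of such $u$.*

*Proof:* By (5), the unit vector $u_0=R^Td$ satisfies
$$u_0-e=\varepsilon\,(c-x(R))\times e+O(\varepsilon^2).$$
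Thus $\|u_0-e\|^2=\varepsilon^2r^2+O(\varepsilon^3)$, with $r=O(1)$. Moreover
$$\|u_0+\sigma e\|^2=(1+\sigma)^2-\sigma\|u_0-e\|^2,\qquad (1+\sigma)^2=4D^2+2D\rho^2\varepsilon^2+O(\varepsilon^4).$$
Replacing $u_0$ by $u$ changes $\|u_0+\sigma e\|^2$ by $O(D\varepsilon^3)$. As $\varepsilon\le1/D$, it follows that
$$4D^2-\|u+\sigma e\|^2=2D\varepsilon^2\big(r^2-\rho^2+O(1/D)\big). \tag{9}$$

In case (a), the left side of (9) equals $4D^2\sin^2(\gamma/2)\ge0$. For large $D$ this gives $r\ge3\rho/4$, and also $\gamma=O(\varepsilon/\sqrt D)$. The components of $u$ along $a$ and $b$ are $O(\varepsilon)$, so (7) gives $\varphi,\alpha=O(\varepsilon/D)$.

In case (b), the right side of (9) is at least $2D\varepsilon^2\rho^2$. Hence (8) is defined and smooth. Substitution in (7) shows that it is a solution, and its size is estimated as in (a). □

### 5.2 MOTIONS WITH THE LOADS AT REST.

**Proposition 2** *There is a continuous map $P:X\to\mathbb R^m$ such that, in configuration $P(y)$, all loads are at home, all joint angles are $O(\varepsilon)$, and all station rotations satisfy $\|R-I\|\le2B\varepsilon$. Along every unit edge of $X$ parallel to an axis, the first two derivatives of each component of $P$ are bounded independently of $n$. At integer points, $P$ can be computed in time polynomial in $n$ and in the number of bits required.*

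*Proof:* Define
$$f_0=y_1,\qquad f_i=y_{i+1}-\varepsilon y_{i+2}f_{i-1}\quad(1\le i\le k).$$
For $\varepsilon B\le1/2$, induction gives $|f_i|\le2B$, and hence $f_i=y_{i+1}+O(\varepsilon)$. The same induction, applied to the differentiated recursion, bounds the first two derivatives of $f_i$ along an edge independently of $i$.

For $0\le i\le k$ let $\nu_i$ be the unit vector in the direction of
$$e_i+\varepsilon y_{i+2}e_{i+1}-\varepsilon f_ie_{i+2}.$$
The recursion says exactly that $\nu_{i-1}\cdot\nu_i=0$. Let $R_i$ be the rotation with $R_ie_{i-1}=\nu_{i-1}$ and $R_ie_i=\nu_i$. Comparing columns gives
$$R_i=I+\varepsilon[x_i(y)]+O(\varepsilon^2),\qquad R_{i+1}e_i=R_ie_i. \tag{10}$$

Choose the first three joint angles, near zero, to produce $R_1$. By (10), $R_i^TR_{i+1}$ is a small rotation about $e_i$, and its angle is assigned to the $i$-th junction joint.

For a module of block $i$, Lemma 3(ii) and (10) give $\operatorname{dist}(x(R_i),\ell)\ge2\rho$. Define $\xi$ by (8) with $u=R_i^Td$, and take $\xi'=\xi$. By (6), every station of block $i$ is then displaced by the pure rotation $R_i$. The loads are at $R_iu=d$ and at $0$, as required.

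Each joint angle is one of finitely many smooth elementary functions of a bounded number of the $y_i$ and $f_i$, evaluated on a fixed compact set. This proves the derivative bounds and the computability. □

### 5.3 MOTIONS WITH THE LOADS NEAR HOME.

For an arbitrary configuration, let $R_i$ now denote the rotation of the first station of block $i$. Define
$$\tilde y_j=e_j\cdot x(R_{\min(j,k)}),\qquad j=1,\dots,k+2. \tag{11}$$
Let $\chi:\mathbb R\to\mathbb R$ equal $l$ on $[l-\frac14,l+\frac14]$ for every integer $l$, and let it be continuous and affine between these intervals. It is applied to vectors componentwise.

**Proposition 3** *Let $p(t)$ be a continuous path from $P(y(w^0))$ to $P(y(w^1))$ modulo $2\pi$, along which every load stays within $\varepsilon^3$ of its home. Then $|p(t)|\le1/10$ throughout, and $\chi(\tilde y(t))$ is a path in $X$ from $y(w^0)$ to $y(w^1)$.*

*Proof:* The proof has two parts. The first confines each block to its graph, and the second compares neighbouring blocks.

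*First part.* Consider the condition
$$|p|\le1/10,\qquad \|R-I\|\le4B\varepsilon\ \text{ for every station}. \tag{12}$$
It holds initially. Suppose it holds at some time, and consider a module with station rotations $R,R'$. The reference points $0$ of its stations are within $\varepsilon^3$ of the origin, and its middle load is within $\varepsilon^3$ of $d$. By (6),
$$\|u(\xi)-R^Td\|\le2\varepsilon^3,\qquad\|u(\xi')-R'^Td\|\le2\varepsilon^3 .$$
Lemma 4(a) applies to both halves of the module. All six angles are therefore $O(\varepsilon/\sqrt D)$, whichever way the two elbows bend. A block has a bounded number of modules, so
$$x(R)=x(R_i)+O(D^{-1/2})\qquad\text{for every station of block } i. \tag{13}$$

Lemma 4(a) and (13) give $\operatorname{dist}(x(R_i),\ell)>\rho/2$ for every pair in the family of block $i$, provided $D$ is large. Since $\|x(R_i)\|\le4B$, Lemma 3(iii) yields
$$\operatorname{dist}(x(R_i),\Omega_i)<1/8. \tag{14}$$
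Now $\Omega_i\subset[0,B]^3$ and $B\ge3$. Hence every station has $\|x(R)\|\le2B$, and (5) gives $\|R-I\|\le3B\varepsilon$.

The junction angles and the first three angles are at most $1/10$ in modulus and produce rotations within $O(\varepsilon)$ of $I$. They are therefore $O(\varepsilon)$. Thus all inequalities in (12) hold strictly whenever they hold. By continuity, (12)–(14) hold along the whole path.

*Second part.* Let $R$ be the rotation of the last station of block $i$. The junction joint gives $Re_i=R_{i+1}e_i$. By (5) and (13),
$$\big(x(R_{i+1})-x(R_i)\big)\times e_i=O(D^{-1/2}).$$
Hence the components of $x(R_i)$ and $x(R_{i+1})$ along $e_{i+1}$ and $e_{i+2}$ agree up to $O(D^{-1/2})$. Applying this at most twice for each coordinate gives $|x_i(\tilde y)-x(R_i)|\le1/8$ for large $D$.

By (14), $x_i(\tilde y)$ is within $1/4$, in the maximum norm, of a grid edge or vertex contained in $\Omega_i$. The map $\chi$ sends such a point onto that edge or vertex. Therefore $\chi(\tilde y)\in X$. By (10), its initial and final values are $y(w^0)$ and $y(w^1)$. □

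### 5.4 TIME ESTIMATES.

From now on $D$ and $\varepsilon$ are fixed. Constants may depend on them, but not on $n$ or $\kappa$. In this subsection the end configurations need not be rational multiples of $2\pi$.

**Proposition 4** *The following statements hold for $\mathcal A(n,\kappa)$.*

*(a) A straight move of length $\Delta=|q^1-q^0|\in(0,\pi]$ is admissible with duration $Cm^3\sqrt{\kappa\Delta}$. This duration is at most $Cm^4\sqrt\kappa\;T^*$.*

*(b) If a derivation from $w^0$ to $w^1$ has $L$ steps, there is an admissible motion from $P(y(w^0))$ to $P(y(w^1))$ of duration at most $Cm^3L$.*

*(c) No load moves by more than $\varepsilon^3$ during an admissible motion of duration at most*
$$T_\kappa=(\varepsilon^3/2)^{1/2}(\kappa/m)^{1/4}.$$

*Proof:* By d'Alembert's principle, $\tau_j-g_j$ is a sum of two kinds of terms. Each link centre or load, of mass $\mathsf m$ and position $\zeta(p)$, contributes $\mathsf m\,\ddot\zeta\cdot\partial\zeta/\partial p_j$. Each link $l\ge j$ also contributes the component of $\dot\omega_l$ along axis $j$, because its inertia tensor is the identity.

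All these points stay within $Cm$ of all axes, so the first and second partial derivatives of $\zeta$ are at most $Cm$ in norm. If $|\dot p|\le V$ and $|\ddot p|\le W$, then $\|\ddot\zeta\|,\|\dot\omega_l\|\le Cm^3(W+V^2)$. Consequently
$$|\tau-g|\le C\kappa m^5(W+V^2),\qquad\|v\|,\|\omega\|\le Cm^2V. \tag{15}$$
If the loads remain at rest, their terms vanish and the factor $\kappa$ can be omitted.

(a) A straight move of duration $T$ has $V\le C\Delta/T$ and $W\le C\Delta/T^2$. For the stated duration, (15) gives $|\tau-g|\le1/2$ and tool speeds at most 1. It is therefore admissible by (3). On the other hand, (4) with $\mu=1$ gives $\Delta\le4\sqrt m\,(T^*)^2$.

(b) Take the path of Proposition 1. Traverse each unit edge with the timing law $\lambda$ in time $Cm^3$, and apply $P$. By Proposition 2 the loads remain at rest, and (15) without $\kappa$ shows that the motion is admissible.

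(c) By (4), $K(t)\le8mt^2$. The speed of a load is at most $\sqrt{2K/\kappa}\le4t\sqrt{m/\kappa}$, so its displacement is at most $2t^2\sqrt{m/\kappa}$. □

## 6. HARDNESS OF APPROXIMATION.

Let $T_N$ be the infimum of the durations of admissible $C^2$ cubic splines with $N$ pieces and zero end accelerations. This is the semi-infinite problem of [9] when the positions of all interior knots are optimized together with the interval times.

**Theorem 2** *Fix $0<\vartheta<1/4$ and consider tasks for the arms $\mathcal A(n,\kappa)$.*

*(a) With $\kappa$ written in binary, approximating $T^*$ within the factor $\kappa^{1/4-\vartheta}$ is PSPACE-hard.*

*(b) The same approximation problem is NP-hard when $\kappa$ is bounded by a polynomial in $m$ that depends only on $\vartheta$.*

*(c) Statement (b) also holds for $T_N$, with $N$ part of the input and written in unary.*

*Proof:* Given $\psi$, form the words of Lemma 2. For (a) put $L=|\Sigma|^n$. For (b) and (c), take $\psi$ existential and put $L=\lceil n^{c_1}\rceil$. In each case a true formula has a derivation with at most $L$ steps.

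Let $U=C_0m^3(L+1)$ with a large integer constant $C_0$, and choose an integer $\kappa\ge U^{3/\vartheta}$ of polynomial bit length. For (b) and (c), choose it polynomially bounded in $m$. Since $\kappa^\vartheta\ge U^3$ and $U\ge C_0m$,
$$T_\kappa>4U\kappa^{1/4-\vartheta}. \tag{16}$$

By Proposition 2, one can compute in polynomial time configurations $q^0,q^1$, with entries rational multiples of $2\pi$, such that
$$|q^0-P(y(w^0))|\le1/\kappa,\qquad|q^1-P(y(w^1))|\le1/\kappa.$$
By Proposition 4(a), each rounded configuration is joined to the exact one, in either direction, by a straight move of duration at most $Cm^3\le U/4$.

Suppose $\psi$ is true. These two moves and Proposition 4(b) give an admissible motion of duration at most $U$. Hence
$$T^*\le U. \tag{17}$$

Suppose $\psi$ is false. Extend any admissible motion by the two short moves, so that it joins the exact configurations. If the extended duration were at most $T_\kappa$, the loads would stay within $\varepsilon^3$ of home by Proposition 4(c). Propositions 3 and 1 would then give a derivation from $w^0$ to $w^1$, contrary to Lemma 2. Thus, by (16),
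$$T^*\ge T_\kappa-U>3U\kappa^{1/4-\vartheta}. \tag{18}$$
Inequalities (17) and (18) prove (a) and (b).

For (c), apply Lemma 1 to the motion used in (17), whose joint velocities and accelerations are bounded by a constant $V$. The coefficients in (1) are trigonometric polynomials of degree at most two in each angle. They are polynomially bounded in $m$ and $\kappa$ by (3) and (15), and hence so is $\Lambda$.

Choose $h$ with $1/h$ polynomial in $m$, $3h\le U/2$ and $C\Lambda Vh\le1$. Put $N=\lceil U/h\rceil+3$. After slowing down by a factor of two, and subdividing pieces if necessary, Lemma 1 gives $T_N\le3U$ for true formulas. For false formulas, $T_N\ge T^*$ and (18) applies. □

**Corollary 1** *The problem of distinguishing $T^*\le T$ from $T^*>2T$, for revolute arms satisfying (3) and rational $T$, is PSPACE-complete. For the arms $\mathcal A(n,\kappa)$ with $\kappa$ in unary it is NP-complete. For every fixed $A>0$, approximation within $2^{m^A}$ is PSPACE-hard, and approximation within $m^A$ is NP-hard with polynomially bounded $\kappa$.*

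*Proof:* The hardness statements follow from (17) and (18), since $\kappa$ may be increased within the stated bounds. Membership in PSPACE follows from Theorem 1.

For unary $\kappa$, Proposition 4(a) allows one to assume that $T$ is polynomially bounded. Then $V$ and $\Lambda$ are polynomially bounded too. With a small constant $\eta$, the nondeterministic procedure of §3 needs only polynomially many control points. Running it with trial duration $(1+\eta)T$ gives membership in NP. □

## 7. AN EXAMPLE.

The formulas of Lemma 2(iii) give tasks whose fast motions have no short spline description, although the three-piece straight move is feasible.

**Theorem 3** *There is $c_3>0$ such that, for infinitely many $m$, an arm $\mathcal A(n,\kappa)$ with $m$ joints and $\kappa=2^{\Theta(m)}$ has a task with the following property. If an admissible motion of duration at most $\kappa^{1/5}T^*$ consists of $N$ polynomial pieces of degree at most $\delta$, then $\delta N\ge2^{m^{c_3}}$.*

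*Proof:* Apply the construction of Theorem 2(a) to the formulas of Lemma 2(iii), with $\vartheta=1/20$ and $\kappa=U^{60}$. Extend the given motion by the two short straight moves. By (16) and (17), the extended duration is less than $T_\kappa$. Propositions 4(c), 3 and 1 show that $\chi(\tilde y)$ has at least $2^{n^{c_2}}$ effective excursions. Each of them adds at least $1/2$ to the total variation of one of $n-1$ coordinates of $\tilde y$.

By Proposition 3, every joint angle stays in $[-1/10,1/10]$. It is monotone on each of at most $\delta N+2$ intervals, so its total variation is at most $(\delta N+2)/5$. A product of rotations changes in norm by at most the sum of the changes of its angles. By (11), each $\tilde y_j$ therefore has total variation at most $m(\delta N+2)/(5\varepsilon)$. Hence
$$2^{n^{c_2}}\le\frac{2nm(\delta N+2)}{5\varepsilon}.$$
Since $m=\Theta(n)$, the claim follows for any $c_3<c_2$ and large $m$. □

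## 8. CONCLUSIONS.

The complexity of approximate minimum-time planning has been determined for serial revolute arms without obstacles, under the gravity margin (3). Feasibility is trivial and timing an assigned path is a convex problem, yet choosing a near-optimal path is PSPACE-hard. Unless P = NP, no polynomial-time planner can guarantee a ratio polynomial in the number of joints, even when all masses are polynomially bounded.

The hard arms are spatial, have many joints and large mass ratios, and their links may overlap. No hardness is claimed for a fixed industrial arm, or for optimizing only the interval times of a spline through assigned via points. Planar arms and bounded mass ratios remain open, as does the best exponent of $\kappa$ between $1/4$ and $1/2$.
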